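\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{infthm}[thm]{Informal Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\const}{\mathrm{const}}
\newcommand{\Jac}{\mathrm{J}}

\title{On the Geometry of Convolutional Networks\\ with General Activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the fibers of the parametrization of deep single-channel convolutional networks for all continuous activations that are constant on no interval. If every filter has at least two non-zero entries and no activation is affine on the values it receives, then the function determines the parameters up to shifts of the filters and affine symmetries of the activations. Under a piecewise smoothness assumption, the parametrization is also regular modulo these symmetries. For every non-affine polynomial activation, both statements hold at all non-zero filters. They were previously known for monomials and for generic polynomials of large degree, without biases. Our results allow biases, and cover sigmoid, GELU, sine, ELU and leaky ReLU. We show that the conclusion fails for ReLU. Finally, we prove generic identifiability and regularity for multi-channel networks whose number of channels does not decrease with depth.
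\end{abstract}

\section{INTRODUCTION}
The functions that a neural architecture can represent form its \emph{neuromanifold}. Training takes place in parameter space, so the map from parameters to functions matters as much as its image. Two questions about this map are basic. The first asks for its \emph{fibers}, that is, for the parameters that cannot be told apart by any data. The second asks whether it is \emph{regular}, since a drop in the rank of its differential can create critical points of the loss that have no counterpart in function space.

For Convolutional Neural Networks (CNNs), \citet[Theorems 4.5 and 4.6]{SMK25} answered both questions for the activation $z^r$ with $r\ge 2$. Modulo the scale of the filters, the parametrization is regular, and two tuples of non-zero filters give the same function only if they differ by shifts. The same authors then treated generic polynomial activations that vanish at the origin and have large degree relative to the depth \citep[Theorem 4.4]{SMK26}. Both results concern one channel and no biases. The first paper leaves non-polynomial activations as an open problem, and suggests approaching it by polynomial approximation.

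In this work we treat general activations directly, without approximation. The rigidity of CNNs turns out to come from the way weights are shared across positions, and it needs almost nothing from the activation.

\subsection{Summary of Results}
We allow any depth, strides, grid dimension and biases, and a different activation in each layer. A parameter is \emph{non-degenerate} if every filter has at least two non-zero entries and no activation is affine on the values it receives. A \emph{rescaling} is a change of parameters induced by identities $\sigma(\alpha z+\beta)=\gamma\sigma(z)+\delta$. Our main result is the following.

\begin{infthm}[Section \ref{sec:geom}]\label{inf:main}
Consider a single-channel CNN whose activations are continuous and constant on no interval. The fiber through any non-degenerate parameter consists of its rescalings and shifts. Modulo rescaling, this fiber is finite, and it is a single point unless some filter is padded with zeros. If the activations are piecewise smooth, the parametrization is regular there modulo rescaling. For polynomial activations of degree at least two, all of this holds whenever the filters are non-zero.
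\end{infthm}

Neither the activations nor the parameters are assumed to be generic, and the statement on fibers assumes no differentiability or monotonicity. The polynomial case contains both earlier theorems. It also removes the genericity and the degree bound from the second one, so that it applies, for example, to $z+z^2$ at every depth. For analytic activations we obtain the dimension of the neuromanifold. It equals the number of parameters minus the number of activations that are powers or exponentials, up to affine changes (Corollary \ref{cor:analytic}).

The description of the fibers comes from a normal form for compositions of convolutions and activations (Theorem \ref{thm:normal}). It shows that the function of a non-degenerate CNN even determines its depth and, up to affine changes, its activations on the values they receive. The main idea is to look at the most distant pairs of inputs that interact in the output. Each such pair is seen by exactly one neuron of the last hidden layer, so these interactions reveal the last filter. A theorem on sums of planar curves then lets us remove the last activation and iterate.

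The first of these steps also applies to matrix-valued filters.

\begin{infthm}[Section \ref{sec:multi}]
Consider a CNN with non-polynomial analytic activations whose number of channels does not decrease from the first hidden layer to the output. At almost every parameter, the parametrization is regular and one-to-one, up to permuting and rescaling channels. The same holds for all polynomial activations of degree at least two, under an explicit bound on the number of channels.
\end{infthm}

Appendix \ref{app:examples} shows that neither non-degeneracy nor the exclusion of flat pieces can be dropped from Informal Theorem \ref{inf:main}. In particular, the statement is false for ReLU.

\section{RELATED WORK}
\paragraph{Algebraic Geometry of Neuromanifolds.}
Linear CNNs were studied by \citet{KMMT22}, who encode filters as polynomials. The closest works to ours are \citet{SMK25,SMK26}. We keep the polynomial encoding, and we take from \citet{SMK25} the idea of an induction on depth that follows the leftmost input. \citet{HPL26} find the generic fiber for monomial networks with convolutions over a finite group. For polynomial networks with other architectures, see \citet{UBDC25}, \citet{KMMM26}, \citet{CH26} and \citet{DMK26}.

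\paragraph{Non-Polynomial Activation Functions.}
\citet{Fef94} and \citet{VB21} prove identifiability of deep networks with activations of tanh type by studying their complex singularities. The latter work allows general connectivity, and so overlaps with our statements on fibers for those activations. It also establishes affine symmetries of the activation as a framework for identifiability. Our arguments do not use complex singularities.

\paragraph{Uniqueness of Decompositions.}
In systems theory, \citet{SR74} study cascades of linear filters and powers, and \citet{BC83} show that one nonlinearity between two linear filters is unique up to scalings and delays. Theorem \ref{thm:normal} is a statement of this type for finite filters and any number of nonlinearities. Lemma \ref{lem:rigid} is a non-monotone variant of the uniqueness of additive representations in utility theory \citep{Deb60}. For polynomials, we use the classical leading-term argument for the uniqueness of decompositions with prescribed degrees \citep{Ritt22,Eng41}; see also \citet[Proposition 2.1]{KMMM26}.

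\section{BACKGROUND}
We introduce the networks, their evident symmetries, and a tool from plane topology.

\subsection{Convolutional Networks}
Signals are indexed by the grid $\Gamma=\mathbb{Z}^d$, whose elements we call \emph{positions}. We order $\Gamma$ lexicographically, and write $[p,q]$ for intervals in this order. Layer $i\in\{1,\dots,L\}$ has a window $K_i\subset\Gamma$, which is a finite box with least corner $0$, and a stride $s_i\in\mathbb{Z}_{>0}^d$. Given a filter $w_i\in\R^{K_i}$ and a bias $b_i\in\R$, it sends a signal $x$ to the signal
\[
p\mapsto \sum_{j\in K_i}w_i[j]\,x[s_ip+j]+b_i,
\]
where $s_ip$ is the coordinate-wise product. A CNN applies these layers in turn, with an entry-wise activation $\sigma_i\colon\R\to\R$ after layer $i<L$. Its parameter is $\theta=(w_i,b_i)_{1\le i\le L}$. We set $\sigma_0=\sigma_L=\id$, but reserve the word activation for $\sigma_1,\dots,\sigma_{L-1}$.

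All functions of $x$ below depend on finitely many entries. For such a function $g$ and $p\in\Gamma$, let $\tau^pg$ be obtained by replacing each $x[q]$ with $x[q+p]$. A Laurent polynomial $u=\sum_pu[p]\tau^p$ then acts on functions, and it multiplies constants by $u(1)=\sum_pu[p]$. We call $u$ \emph{normalized} if it is non-zero and its least exponent is $0$. Put $S_i=s_1\cdots s_i$, with $S_0=(1,\dots,1)$, and define
\begin{equation}\label{eq:net}
W_i=\sum_{j\in K_i}w_i[j]\,\tau^{S_{i-1}j},\qquad z_0=x[0],\qquad z_i=W_i\,\sigma_{i-1}(z_{i-1})+b_i .
\end{equation}
By induction, the output of layer $i$ at position $p$ is $\tau^{S_ip}z_i$. We therefore identify the network function with $\varphi_\theta=z_L$. In particular, our results apply to unpadded finite inputs of any size that yields an output. The map $\varphi\colon\theta\mapsto\varphi_\theta$ is the \emph{parametrization}, and its image is the \emph{neuromanifold}. We denote the range of $z_i$ by $I_i$.

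\begin{defn}
A function $\sigma\colon\R\to\R$ is \emph{admissible} if it is continuous and constant on no interval of positive length. It is \emph{tame} if it is locally Lipschitz and, outside a set with no accumulation point in $\R$, it is $C^1$ with non-vanishing derivative.
\end{defn}

A tame function has finitely many strictly monotone pieces on each bounded interval, so it is admissible. Both classes are closed under composition. Non-constant real analytic functions are tame, and so are leaky ReLU, ELU and the absolute value.

\begin{defn}
A parameter $\theta$ is \emph{non-degenerate} if every filter has at least two non-zero entries and, for $0<i<L$, the function $\sigma_i$ is not affine on $I_i$.
\end{defn}

The second condition follows from the first for non-affine analytic activations. It also does for leaky ReLU with slope in $(0,1)$, where $I_i=\R$.

\subsection{Rescalings and Shifts}\label{sec:sym}
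A \emph{symmetry} of $\sigma_i$ is a tuple $(\alpha_i,\beta_i,\gamma_i,\delta_i)$ with $\alpha_i\gamma_i\ne0$ such that
\begin{equation}\label{eq:sym}
\sigma_i(\alpha_iz+\beta_i)=\gamma_i\,\sigma_i(z)+\delta_i\qquad\text{for all }z\in I_i .
\end{equation}

\begin{defn}\label{def:equiv}
A parameter $\tilde\theta$ is \emph{equivalent} to $\theta$ if there are symmetries of $\sigma_i$ and positions $t_i$, for $0<i<L$, such that
\begin{equation}\label{eq:equiv}
\tilde W_i=\tau^{t_i-t_{i-1}}\alpha_iW_i\gamma_{i-1}^{-1},\qquad
\tilde b_i=\alpha_ib_i+\beta_i-\tilde W_i(1)\,\delta_{i-1}\qquad(1\le i\le L).
\end{equation}
Here $t_0=t_L=0$, $\gamma_0=\alpha_L=1$ and $\delta_0=\beta_L=0$. If all $t_i$ vanish, $\tilde\theta$ is a \emph{rescaling} of $\theta$.
\end{defn}

Substituting in \eqref{eq:net} gives $\tilde z_i=\tau^{t_i}(\alpha_iz_i+\beta_i)$, so equivalent parameters define the same function.

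An \emph{infinitesimal symmetry} of $\sigma_i$ is a solution $(\dot\alpha_i,\dot\beta_i,\dot\gamma_i,\dot\delta_i)$ of
\begin{equation}\label{eq:infsym}
(\dot\alpha_iz+\dot\beta_i)\,\sigma_i'(z)=\dot\gamma_i\,\sigma_i(z)+\dot\delta_i\qquad\text{for almost all }z\in I_i .
\end{equation}
An \emph{infinitesimal rescaling} is a tangent vector $\dot\theta$ built from such solutions by
\begin{equation}\label{eq:infres}
\dot W_i=\dot\alpha_iW_i-W_i\dot\gamma_{i-1},\qquad
\dot b_i=\dot\alpha_ib_i+\dot\beta_i-W_i(1)\,\dot\delta_{i-1},
\end{equation}
where $\dot\gamma_0=\dot\delta_0=\dot\alpha_L=\dot\beta_L=0$. By the chain rule, the derivative of $z_i$ along it is $\dot z_i=\dot\alpha_iz_i+\dot\beta_i$. In particular $\dot z_L=0$.

\subsection{Sums of Planar Curves}
A \emph{chord} of a subset of $\R^2$ is a difference of two of its points.

\begin{thm}[{\citealp[Theorem 4]{BJJ18}}]\label{thm:sum}
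Let $C_1,C_2\subset\R^2$ be compact and connected. If some chord of $C_1$ and some chord of $C_2$ are linearly independent, then $C_1+C_2$ has non-empty interior.
\end{thm}

We only need the case of paths, for which a proof by Kleptsyn appears in \citet[Theorem 3.8]{HS15}.

\section{CONVOLUTIONAL NEUROMANIFOLDS}
We first establish the normal form. We then describe the differential and the fibers of the parametrization, and finally turn to multiple channels and to optimization. The longer proofs are in the appendix.

\subsection{Normal Forms}\label{sec:normal}
Let $x'$ be a second copy of the input, on which $\tau$ acts as it does on $x$. Define $\Delta_pg$ by subtracting from $g$ the function in which $x[p]$ is replaced by $x'[p]$. Thus $\Delta_pg=0$ exactly when $g$ is independent of $x[p]$. We say that $g$ is \emph{supported} in a set of positions if it depends on no other entries. Put
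\[
D_p^\nu=\Delta_p\Delta_{p+\nu}\quad\text{for }\nu>0,\qquad D_p^0=\Delta_p .
\]
If $g$ is supported in $[0,\nu]$, then $\tau^qg$ can depend on both $x[p]$ and $x[p+\nu]$ only when $q=p$. Hence, for every Laurent polynomial $u$,
\begin{equation}\label{eq:read}
D_p^\nu(ug)=u[p]\,\tau^pD_0^\nu g .
\end{equation}
This identity allows us to cancel a convolution.

\begin{lem}\label{lem:cancel}
Let $h,g$ be supported in $[0,\nu]$, with $D_0^\nu h\ne0$. Let $u,v$ be Laurent polynomials, with $v$ normalized. If $uh=vg+\const$, then $u=\gamma v$ and $g=\gamma h+\const$ for some scalar $\gamma$.
\end{lem}
\begin{proof}
By \eqref{eq:read}, $u[p]D_0^\nu h=v[p]D_0^\nu g$ for all $p$. The case $p=0$ gives $D_0^\nu g=\gamma D_0^\nu h$ with $\gamma=u[0]/v[0]$, and the remaining cases give $u=\gamma v$. So $v(g-\gamma h)$ is constant. If $g-\gamma h$ were not constant, there would be a least position $p$ on which it depends. Then $\Delta_p(v(g-\gamma h))=v[0]\Delta_p(g-\gamma h)\ne0$, a contradiction.
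\end{proof}

The same proof works over $\C$, and for measurable functions modulo null sets.

The next lemma cancels an activation. Given $n>0$, call a continuous function $f$ \emph{split at $n$} if $\Delta_0\Delta_nf=0$ and $f$ is non-constant in each of $x[0]$ and $x[n]$, however the other entries are fixed. The first condition says that $f=P+Q$ for continuous functions $P$ independent of $x[n]$ and $Q$ independent of $x[0]$.

\begin{lem}\label{lem:rigid}
Let $f,g$ be split at $n$, and let $\psi,\chi$ be admissible. If $\psi(f)=\chi(g)$, then $g=\alpha f+\beta$ for constants $\alpha\ne0$ and $\beta$.
\end{lem}
\begin{proof}
See Appendix \ref{app:rigid}.
\end{proof}

\begin{defn}
A \emph{chain} of length $m\ge0$ is a sequence $(\psi_0,u_1,\psi_1,\dots,u_m,\psi_m)$ of admissible functions $\psi_i$ and normalized Laurent polynomials $u_i$. It defines
\[
f_0=x[0],\qquad h_i=\psi_i(f_i),\qquad f_i=u_ih_{i-1},
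\]
and its \emph{value} is $h_m$. Let $\kappa_i$ be the largest exponent of $u_i$, let $n_i=\kappa_1+\dots+\kappa_i$, and let $J_i$ be the range of $f_i$. The chain is \emph{reduced} if $\kappa_i>0$ for all $i$ and $\psi_i$ is not affine on $J_i$ for $0<i<m$.
\end{defn}

A parameter $\theta$ with non-zero filters gives a chain of length $L$. Write $W_i=\tau^{e_i}u_i$ with $u_i$ normalized, and take $\psi_0=\id$ and $\psi_i(z)=\sigma_i(z+b_i)$. Then
\begin{equation}\label{eq:chain}
z_i=\tau^{e_1+\dots+e_i}f_i+b_i,\qquad \sigma_i(z_i)=\tau^{e_1+\dots+e_i}h_i .
\end{equation}
This chain is reduced exactly when $\theta$ is non-degenerate. For polynomial activations, we use the same notation over $\C$.

\begin{lem}\label{lem:chain}
Every chain has the following properties.
\begin{enumerate}
\item The functions $f_i,h_i$ are supported in $[0,n_i]$. With all other entries fixed, they are admissible functions of $x[0]$, and likewise of $x[n_i]$. These univariate functions are tame, or non-constant polynomials, if all the $\psi_l$ are.
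\item If $\kappa_i>0$, then $f_i$ is split at $n_i$.
\item Suppose that the chain is reduced, or comes from a CNN with polynomial activations of degree at least two. Then $D_0^{n_i}h_i\ne0$ for $0\le i<m$.
\end{enumerate}
\end{lem}
\begin{proof}
See Appendix \ref{app:chain}.
\end{proof}

A chain that is not reduced can be shortened without changing its value. If $\kappa_i=0$, then $u_i$ is a scalar, and we replace $\psi_{i-1},u_i,\psi_i$ by $z\mapsto\psi_i(u_i\psi_{i-1}(z))$. If $0<i<m$ and $\psi_i(z)=\alpha z+\beta$ on $J_i$, then $\alpha\neq0$, and we replace $u_i,\psi_i,u_{i+1},\psi_{i+1}$ by $\alpha u_{i+1}u_i$ and $z\mapsto\psi_{i+1}(z+\beta u_{i+1}(1))$. Repeating these moves gives a reduced chain, which is essentially unique.

\begin{thm}\label{thm:normal}
Two reduced chains with the same value have the same length. Moreover, marking the second by tildes, we have for every $i$
\[
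\tilde f_i=\alpha_if_i+\const,\qquad \tilde h_i=\gamma_ih_i+\const,
\]
with non-zero scalars $\alpha_i,\gamma_i$, and $\tilde u_i=\alpha_i\gamma_{i-1}^{-1}u_i$ for $i\ge1$.
\end{thm}
\begin{proof}
Let the lengths be $m$ and $\tilde m$. We use induction on $m$, assuming only that $\tilde h_{\tilde m}=\gamma h_m+\delta$ with $\gamma\ne0$. By Lemma \ref{lem:chain}(1), the largest position on which this function depends is $n_m=\tilde n_{\tilde m}$. If it is $0$, then $m=\tilde m=0$ and we are done.

Otherwise, both lengths are positive, and $f_m,\tilde f_{\tilde m}$ are split at $n_m$. Lemma \ref{lem:rigid}, applied to $\gamma\psi_m+\delta$ and $\tilde\psi_{\tilde m}$, gives $\tilde f_{\tilde m}=\alpha f_m+\beta$ with $\alpha\neq0$. That is,
\[
\tilde u_{\tilde m}\,\tilde h_{\tilde m-1}=\alpha\,u_m\,h_{m-1}+\beta .
\]
Exchanging the chains if necessary for this step, assume $n_{m-1}\ge\tilde n_{\tilde m-1}$. By Lemma \ref{lem:chain}(3), we can apply Lemma \ref{lem:cancel} with $\nu=n_{m-1}$. It gives $\alpha u_m=\gamma'\tilde u_{\tilde m}$ and $\tilde h_{\tilde m-1}=\gamma'h_{m-1}+\const$, where necessarily $\gamma'\ne0$. Deleting the last two terms of each chain leaves reduced chains, to which the inductive hypothesis applies.
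\end{proof}

\subsection{Geometry}\label{sec:geom}
Suppose that the activations are tame and the filters are non-zero. By Lemma \ref{lem:chain}(1) and Fubini's theorem, the preimage of a null set under $z_i$ is null. So, for almost every $x$, all activations are evaluated at points near which they are $C^1$ with non-zero derivative. This defines the differential $\Jac_\theta\varphi\colon\dot\theta\mapsto\dot z_L$, with values in functions modulo null sets. For $C^1$ activations it is the usual differential.

The two main theorems hold for non-degenerate parameters, and also under the alternative hypothesis
\begin{itemize}
\item[(P)] the activations are polynomials of degree at least two, and all filters of $\theta$ are non-zero.
\end{itemize}
Under (P), the scalars may be real or complex.

\begin{thm}\label{thm:reg}
Suppose that the activations are tame and $\theta$ is non-degenerate, or that (P) holds. Then the kernel of $\Jac_\theta\varphi$ consists exactly of the infinitesimal rescalings.
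\end{thm}
\begin{proof}
We first show that a vector in the kernel cannot extend a filter beyond its first or last non-zero entry. We then linearize the proof of Theorem \ref{thm:normal}. The details are in Appendix \ref{app:diff}.
\end{proof}

\begin{thm}\label{thm:fib}
Suppose that the activations are admissible and $\theta$ is non-degenerate, or that (P) holds. Then an arbitrary parameter $\tilde\theta$ satisfies $\varphi_{\tilde\theta}=\varphi_\theta$ if and only if it is equivalent to $\theta$.
\end{thm}
\begin{proof}
See Appendix \ref{app:fib}.
\end{proof}

In \eqref{eq:equiv}, each $\tilde w_i$ is a multiple of the translate of $w_i$ by some $j_i\in\Gamma$, where $S_{i-1}j_i=t_i-t_{i-1}$. So the fiber through $\theta$, modulo rescaling, is in bijection with the finite set
\begin{equation}\label{eq:count}
\Big\{(j_1,\dots,j_L)\in\Gamma^L\ :\ \operatorname{supp}(w_i)+j_i\subseteq K_i\ \text{for all }i,\quad \sum_iS_{i-1}j_i=0\Big\}.
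\end{equation}
This set does not depend on the activations or on the biases. It is a single point if no filter is supported in a box smaller than its window, which is the case for almost all filters.

For analytic activations, the symmetries can be made explicit. Set $\varepsilon_i=1$ if $\sigma_i$ has the form $c(z-\zeta)^r+c'$ or $ce^{\lambda z}+c'$, and $\varepsilon_i=0$ otherwise.

\begin{cor}\label{cor:analytic}
Let the activations be real analytic and not affine. Suppose that every filter of $\theta$ has at least two non-zero entries, or that (P) holds.
\begin{enumerate}
\item The rank of $\Jac_\theta\varphi$ is $\sum_{i=1}^L(|K_i|+1)-\sum_{i=1}^{L-1}\varepsilon_i$.
\item Suppose that each activation vanishes at $0$ and is not a monomial, and restrict $\varphi$ to zero biases. Then $\varphi$ is an immersion at $\theta$. Its fiber through $\theta$ is finite, and consists of the shifts \eqref{eq:count} combined with one sign change for each even or odd activation.
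\end{enumerate}
\end{cor}
\begin{proof}
See Appendix \ref{app:analytic}.
\end{proof}

When such parameters exist, they form a dense open set. The rank in (1) is then the generic rank, that is, the dimension of the neuromanifold. For sigmoid, tanh, softplus, GELU, SiLU and sine, it is the number of parameters. Part (2) extends \citet[Theorem 4.4]{SMK26} to every non-monomial polynomial that vanishes at $0$. For monomials and zero biases, rescalings just multiply the filters by constants, and Theorems \ref{thm:reg} and \ref{thm:fib} give back the main theorems of \citet{SMK25}.

\subsection{Multiple Channels}\label{sec:multi}
Now let $x[p]\in\R^{c_0}$, $w_i[j]\in\R^{c_i\times c_{i-1}}$ and $b_i\in\R^{c_i}$, and define the network by \eqref{eq:net}. Rescalings and infinitesimal rescalings use a separate symmetry in each channel. They are given by \eqref{eq:equiv} and \eqref{eq:infres}, with diagonal matrices $\alpha_i,\gamma_i$ and vectors $\beta_i,\delta_i$. Permuting the channels of a hidden layer also preserves the function.

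\begin{thm}\label{thm:multi}
Let the activations be real analytic and not affine, and put $c=\min(c_0,c_1)$. Assume the following.
\begin{enumerate}
\item The channel counts satisfy $2\le c_1\le c_2\le\dots\le c_L$.
\item Either $c_0\ge2$ and $|K_i|\ge2$ for all $i$, or every window has at least three positions along each axis.
\item If an activation $\sigma_i$ is a polynomial of degree $r_i$, then $c_i<\binom{c+r_i-1}{c}$.
\end{enumerate}
Then, for all $\theta$ outside the zero set of a non-zero analytic function, the fiber through $\theta$ consists of its rescalings composed with permutations of the hidden channels. Moreover, the kernel of $\Jac_\theta\varphi$ consists of the infinitesimal rescalings, and so the neuromanifold has dimension
\[
\sum_{i=1}^Lc_i\,(c_{i-1}|K_i|+1)-\sum_{i=1}^{L-1}\varepsilon_ic_i .
\]
The descriptions of the fiber and of the kernel also hold at almost all parameters with zero biases.
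\end{thm}
\begin{proof}
See Appendix \ref{app:multi}, which gives explicit sufficient conditions on $\theta$.
\end{proof}

For non-polynomial activations the third hypothesis is void, so the number of channels may grow arbitrarily fast.

\subsection{Optimization}
Regularity controls the flat directions of the loss at a teacher network.

\begin{prop}
Let $\theta$ be as in Corollary \ref{cor:analytic}(1) or Theorem \ref{thm:multi}, and let $N\ge\operatorname{rank}\Jac_\theta\varphi$. For almost all inputs $x_1,\dots,x_N$, the kernel of the Hessian at $\theta$ of the loss $\tilde\theta\mapsto\sum_j\|\varphi_{\tilde\theta}(x_j)-\varphi_\theta(x_j)\|^2$ consists of the infinitesimal rescalings. If all $\varepsilon_i$ vanish, this Hessian is positive definite.
\end{prop}
\begin{proof}
The Hessian is the quadratic form $\dot\theta\mapsto2\sum_j\|\Jac_\theta\varphi(\dot\theta)(x_j)\|^2$. The image of $\Jac_\theta\varphi$ is a space of analytic functions of dimension at most $N$. Evaluation at some $N$ inputs is therefore injective on it. By analyticity of a non-zero minor, the same is true at almost all $N$-tuples of inputs. For these, the Hessian and $\Jac_\theta\varphi$ have the same kernel.
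\end{proof}

\section{CONCLUSIONS AND FUTURE WORK}
We have shown that the identifiability of monomial CNNs extends to all continuous activations without flat pieces, and that their regularity extends to all tame ones. At non-degenerate parameters, the activation affects the fibers only through its affine symmetries.

Several questions remain open. Our multi-channel theorem is generic and does not cover layers that reduce the number of channels, apart from the first. For ReLU, Appendix \ref{app:examples} shows that a description of the fibers must take into account which neurons can be active together. Finally, we have not studied the closure of the neuromanifold. This would be needed to extend the formulas of \citet{SMK25} for the degree and the Euclidean distance degree to other polynomial activations.

\appendix

\section{THE KERNEL OF THE DIFFERENTIAL}\label{app:diff}
This appendix proves Theorem \ref{thm:reg}. In the tame case, identities are understood almost everywhere. Derivatives of tame functions can jump, so we need a measurable counterpart of Lemma \ref{lem:rigid}.

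\begin{lem}\label{lem:ae}
Consider a chain of tame functions with $\kappa_i>0$, and let $\omega\colon\R\to\R$ be Borel measurable. If $\omega(f_i)$ is locally essentially bounded and $\Delta_0\Delta_{n_i}\omega(f_i)=0$, then $\omega$ agrees with an affine function almost everywhere on $J_i$.
\end{lem}
\begin{proof}
Let $y$ collect the entries on which $f_i$ depends, other than $x[0]$ and $x[n_i]$. Let $J(y)$ be the range of $f_i$ for fixed $y$, which is an interval of positive length. Fix $a$ in the interior of $J_i$. The sets $\{y:\inf J(y)<a\}$ and $\{y:\sup J(y)>a\}$ are open and non-empty, and they cover a Euclidean space. So they meet in a non-empty open set. By Fubini's theorem, we can fix $y$ in this set so that both hypotheses on $\omega(f_i)$ hold on the corresponding slice.

On the slice, $f_i=P(x[0])+Q(x[n_i])$ with $P,Q$ tame, and $a$ is interior to $P(\R)+Q(\R)$. Hence $P(\R)\cap(a-Q(\R))$ contains an interval of positive length. Discarding countably many values from it, we find a point with $P+Q=a$ at which both $P$ and $Q$ are local $C^1$ diffeomorphisms. In the local coordinates $\xi=P$ and $\eta=Q$, the essentially bounded function $\omega(\xi+\eta)$ has vanishing mixed difference. It is therefore almost everywhere a function of $\xi$ plus a function of $\eta$. Applying $\partial_\xi\partial_\eta$ shows that $\omega''=0$ near $a$ in the sense of distributions. Since $a$ was arbitrary and $J_i$ is an interval, the claim follows.
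\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reg}]
Infinitesimal rescalings lie in the kernel by Section \ref{sec:sym}. Conversely, let $\dot\theta$ lie in the kernel, and take the chain of $\theta$. Put $\dot u_i=\tau^{-e_i}\dot W_i$ and $\dot f_i=\tau^{-(e_1+\dots+e_i)}\dot z_i$. The chain rule gives
\begin{equation}\label{eq:var}
\dot f_0=0,\qquad \dot h_i:=\psi_i'(f_i)\,\dot f_i,\qquad \dot f_i=\dot u_ih_{i-1}+u_i\dot h_{i-1}+\dot b_i ,
\end{equation}
and by assumption $\dot f_L=\dot h_L=0$. All these functions are locally essentially bounded.

\emph{Step 1: the exponents of $\dot u_i$ lie in $[0,\kappa_i]$.}
Suppose that the least exponent $t$ occurring in any $\dot u_i$ is negative. By \eqref{eq:var}, no $\dot f_i$ or $\dot h_i$ depends on a position below $t$. Hence $E_i=\Delta_t\dot f_i$ satisfies
\[
E_i=\dot u_i[t]\,\tau^t\Delta_0h_{i-1}+u_i[0]\,\psi_{i-1}'(f_{i-1})\,E_{i-1},\qquad E_0=E_L=0 .
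\]
By induction, $E_i$ involves no position above $n_{i-1}$. Let $i$ be the largest index with $\dot u_i[t]\ne0$. The factors $\psi_l'(f_l)$ are non-zero almost everywhere, so $E_L=0$ forces $E_i=0$. Thus
\begin{equation}\label{eq:over}
\dot u_i[t]\,\tau^t\Delta_0h_{i-1}=-u_i[0]\,\psi_{i-1}'(f_{i-1})\,E_{i-1}.
\end{equation}
By Lemma \ref{lem:chain}(1), the left-hand side is non-zero almost everywhere. In particular $i>1$. It is also independent of $x[n_{i-1}]$, because $t<0$.

Under (P), the polynomial $\psi_{i-1}'(f_{i-1})$ involves $x[n_{i-1}]$ and divides the left-hand side, which is a contradiction. In the tame case, $n_{i-2}<n_{i-1}$, so $E_{i-1}$ is independent of $x[n_{i-1}]$ as well. By \eqref{eq:over}, the same is then true of $\psi_{i-1}'(f_{i-1})$. Lemma \ref{lem:ae} shows that $\psi_{i-1}'$ is almost everywhere affine on $J_{i-1}$. Its slope is zero, since $f_{i-1}$ does depend on $x[n_{i-1}]$. Being locally Lipschitz, $\psi_{i-1}$ is therefore affine on $J_{i-1}$. This contradicts non-degeneracy.

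So there are no negative exponents. Now replace $u_i$ and $\dot u_i$ by $\tau^{\kappa_i}u_i(\tau^{-1})$ and $\tau^{\kappa_i}\dot u_i(\tau^{-1})$. This substitutes $x[n_i-p]$ for $x[p]$ in $f_i,h_i,\dot f_i,\dot h_i$, and preserves everything used above. The same argument then excludes exponents above $\kappa_i$.

By \eqref{eq:var}, it follows that $\dot f_i$ and $\dot h_i$ are supported in $[0,n_i]$. If $\kappa_i>0$, it also follows that $\Delta_0\Delta_{n_i}\dot f_i=0$, because no translate of $[0,n_{i-1}]$ contains both $0$ and $n_i$.

\emph{Step 2: descent through the layers.}
Suppose that $\dot h_i=\dot\gamma_ih_i+\dot\delta_i$ for some $i\ge1$, as is the case for $i=L$. Then
\[
\dot f_i=\omega(f_i),\qquad\text{where }\ \omega=(\dot\gamma_i\psi_i+\dot\delta_i)/\psi_i' .
\]
In the tame case, Lemma \ref{lem:ae} shows that $\omega$ is almost everywhere affine on $J_i$. Under (P), $\omega$ is rational. It has no poles, since $\omega(f_i)$ is a polynomial and $f_i$ takes every value over $\C$. Moreover, $\deg\dot f_i\le\prod_{0<l<i}\deg\sigma_l=\deg f_i$, where the last degree is attained in $x[0]$. So $\omega$ is again affine.

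Writing $\omega(z)=\dot\alpha_i(z+b_i)+\dot\beta_i$, we obtain \eqref{eq:infsym} and $\dot z_i=\dot\alpha_iz_i+\dot\beta_i$. Equation \eqref{eq:var} now reads
\[
(\dot\alpha_iu_i-\dot u_i)\,h_{i-1}=u_i\,\dot h_{i-1}+\const .
\]
By Lemmas \ref{lem:chain}(3) and \ref{lem:cancel}, there are scalars $\dot\gamma_{i-1},\dot\delta_{i-1}$ with
\[
\dot h_{i-1}=\dot\gamma_{i-1}h_{i-1}+\dot\delta_{i-1},\qquad \dot u_i=(\dot\alpha_i-\dot\gamma_{i-1})\,u_i .
\]
This continues the descent and gives the first formula in \eqref{eq:infres}. Comparing the remaining constants gives the second. Finally, $\dot h_0=0$ and $\dot z_L=0$ give $\dot\gamma_0=\dot\delta_0=\dot\alpha_L=\dot\beta_L=0$.
\end{proof}

\section{ADDITIONAL PROOFS}
\subsection{Proof of Lemma \ref{lem:rigid}}\label{app:rigid}
\begin{proof}
Let $y$ collect the entries on which $f$ or $g$ depends, other than $x[0]$ and $x[n]$. For fixed $y$, we have $(f,g)=C_1(x[0])+C_2(x[n])$ for continuous curves $C_1,C_2\colon\R\to\R^2$. The sum of these curves lies in
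\[
Z=\{(a,b)\in\R^2:\psi(a)=\chi(b)\}.
\]
Since $\chi$ is admissible, $Z$ contains no vertical segment, and so it has empty interior. By Theorem \ref{thm:sum}, applied to compact pieces of the curves, every chord of $C_1$ is parallel to every chord of $C_2$. Since $f$ is split, both curves have a chord with non-zero first coordinate. They therefore lie on parallel non-vertical lines, and
\[
g=\alpha(y)f+\beta(y).
\]

It remains to show that $\alpha$ and $\beta$ are locally constant. Given $y_0$, choose two values of $(x[0],x[n])$ at which $f$ differs when $y=y_0$. Solving the displayed equation at these two values shows that $\alpha,\beta$ are continuous on a ball $U$ around $y_0$. After shrinking $U$, there is an interval $J$ of positive length that lies in the range of $f$ for each fixed $y\in U$. Then
\[
\chi(\alpha(y)a+\beta(y))=\psi(a)\qquad\text{for all }a\in J,\ y\in U .
\]
For fixed $a$, the image of $y\mapsto\alpha(y)a+\beta(y)$ is connected, and $\chi$ is constant on it. So this image is a point. Using two values of $a$, we conclude that $\alpha,\beta$ are constant on $U$. Hence they are constant everywhere, and $\alpha\ne0$ because $g$ is not constant.
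\end{proof}

\subsection{Proof of Lemma \ref{lem:chain}}\label{app:chain}
\begin{proof}
We prove (1) and (2) by induction. In $f_i=\sum_pu_i[p]\tau^ph_{i-1}$, only the term $p=0$ involves $x[0]$, and only the term $p=\kappa_i$ involves $x[n_i]$. Both have non-zero coefficients, and they are distinct if $\kappa_i>0$. The claims follow, since each of the three classes of univariate functions is closed under composition and contains the invertible affine maps.

For (3), the case $n_i=0$ follows from (1). Let $n_i>0$, so that $0<i<m$. Suppose that the chain is reduced and $\Delta_0\Delta_{n_i}h_i=0$. Then $h_i$ is split at $n_i$, by (1). Lemma \ref{lem:rigid}, applied to $\psi_i(f_i)=\id(h_i)$, shows that $\psi_i$ is affine on $J_i$, a contradiction.

In the polynomial case, let $l\le i$ be the last index with $\kappa_l>0$. Then $n_l=n_i$, and $h_i=\Psi(f_l)$ for a polynomial $\Psi$ of degree at least two. By (1) and (2),
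\[
\frac{\partial^2h_i}{\partial x[0]\,\partial x[n_i]}=\Psi''(f_l)\,\frac{\partial f_l}{\partial x[0]}\,\frac{\partial f_l}{\partial x[n_i]}\ne0. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:fib}}\label{app:fib}
\begin{proof}
One direction was shown in Section \ref{sec:sym}. Suppose that $\varphi_{\tilde\theta}=\varphi_\theta$. This function is not constant, so all filters of $\tilde\theta$ are non-zero. By \eqref{eq:chain}, the least position on which it depends is $\sum_le_l=\sum_l\tilde e_l$. Hence the chains of $\theta$ and $\tilde\theta$ have the same value. We claim that they satisfy the conclusion of Theorem \ref{thm:normal}.

If $\theta$ is non-degenerate, its chain is reduced. Reduce the chain of $\tilde\theta$ by the moves of Section \ref{sec:normal}. The result has length $L$ by Theorem \ref{thm:normal}, so no move was made, and the claim follows.

Under (P), we descend from $i=L$. Suppose that $\tilde h_i=\gamma_ih_i+\const$ with $\gamma_i\ne0$ and $i\geq1$. The polynomials $\psi_i,\tilde\psi_i$ have the same degree $r\ge1$, and $f_i,\tilde f_i$ have the same degree $\ell\ge1$. Separating the leading terms of $\psi_i$ and $\tilde\psi_i$, we find a complex $\lambda\ne0$ such that
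\[
\tilde f_i^{\,r}-(\lambda f_i)^r=\prod_{\zeta^r=1}(\tilde f_i-\zeta\lambda f_i)
\]
has degree at most $(r-1)\ell$. At most one factor has degree below $\ell$, so some factor is constant. Thus $\tilde f_i=\alpha_if_i+\const$ with $\alpha_i\neq0$, and these constants are real if the data are real. As in the proof of Theorem \ref{thm:normal}, Lemmas \ref{lem:chain}(3) and \ref{lem:cancel} give $\tilde h_{i-1}=\gamma_{i-1}h_{i-1}+\const$ and $\tilde u_i=\alpha_i\gamma_{i-1}^{-1}u_i$. This proves the claim.

Now put $t_i=\sum_{l\le i}(\tilde e_l-e_l)$, so that $t_0=t_L=0$. By the claim and \eqref{eq:chain}, there are $\beta_i,\delta_i$ with
\[
\tilde z_i=\tau^{t_i}(\alpha_iz_i+\beta_i),\qquad \sigma_i(\tilde z_i)=\tau^{t_i}(\gamma_i\sigma_i(z_i)+\delta_i).
\]
These identities give \eqref{eq:sym}, as well as the boundary values in Definition \ref{def:equiv}. The formula for $\tilde W_i$ follows from that for $\tilde u_i$. Substituting in \eqref{eq:net} gives the formula for $\tilde b_i$.
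\end{proof}

\subsection{Proof of Corollary \ref{cor:analytic}}\label{app:analytic}
\begin{proof}
By analyticity, \eqref{eq:sym} and \eqref{eq:infsym} extend from $I_i$ to $\R$. In a solution of \eqref{eq:infsym}, the pair $(\dot\alpha_i,\dot\beta_i)$ determines the other two entries. Consider a non-zero solution. If $\dot\alpha_i=0$, then $\sigma_i'$ is an affine function of $\sigma_i$, so $\sigma_i=ce^{\lambda z}+c'$. Otherwise, expand $\sigma_i=\sum_ja_j(z-\zeta)^j$ at $\zeta=-\dot\beta_i/\dot\alpha_i$. Then $(j\dot\alpha_i-\dot\gamma_i)a_j=0$ for all $j\ge1$, so $\sigma_i=c(z-\zeta)^r+c'$, with $r\geq2$.

These two cases exclude each other, and in the second one $\sigma_i$ determines $\zeta$. Conversely, both forms admit a non-zero solution. The solution space thus has dimension $\varepsilon_i$. Distinct tuples of solutions give distinct infinitesimal rescalings, because $\dot z_i=\dot\alpha_iz_i+\dot\beta_i$. So (1) follows from Theorem \ref{thm:reg}.

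For (2), suppose that all biases vanish. If $\delta_{i-1}=0$, then $\beta_i=0$ by \eqref{eq:equiv}, and then $\delta_i=0$ by \eqref{eq:sym} at $z=0$. By induction, the symmetries that occur satisfy $\sigma_i(\alpha_iz)=\gamma_i\sigma_i(z)$. The Taylor series of $\sigma_i$ at $0$ has at least two terms. Hence $\alpha_i=\pm1$, and $\alpha_i=-1$ occurs exactly when $\sigma_i$ is even or odd. In the same way, the infinitesimal symmetries that occur satisfy $\dot\alpha_iz\sigma_i'=\dot\gamma_i\sigma_i$, so they vanish. Theorems \ref{thm:reg} and \ref{thm:fib} complete the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:multi}}\label{app:multi}
In this subsection, $\kappa_i$ is the largest element of $S_{i-1}K_i$, $n_i=\kappa_1+\dots+\kappa_i$, and $h_i=\sigma_i(z_i)$. Under the first alternative in hypothesis (2), let $\Pi=\{0\}$. Otherwise, let $\Pi=\{0,(0,\dots,0,1)\}$. In both cases $\Pi\subseteq K_1$, $c_0|\Pi|\ge2$, and $\max\Pi<\kappa_i$ for all $i$. Write $\nabla_p$ for the gradient in $x[p]$, and $\nabla$ for the joint gradient in the entries $x[p]$ with $p\in\Pi$.

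For every parameter and every tangent vector, $z_i$ and $\dot z_i$ are supported in $[0,n_i]$. For $i\geq1$, their only summands involving $x[n_i]$ are those with exponent $\kappa_i$, and these involve no position in $\Pi$. Hence
\begin{equation}\label{eq:indep}
\nabla z_i\text{ and }\nabla\dot z_i\text{ are independent of }x[n_i].
\end{equation}
Write $z_{i,a}$ for channel $a$ of $z_i$. We prove the theorem for every $\theta$ that satisfies the following conditions for $0<i<L$.
\begin{itemize}
\item[(M0)] The matrix $W_{i+1}[0]$ is injective.
\item[(M1)] At some input, the vectors $\nabla_0z_{i,a}$ are non-zero and the vectors $\nabla z_{i,a}$ are pairwise linearly independent.
\item[(M2)] For some fixed values of the other entries, the functions $1,\sigma_i'(z_{i,1}),\dots,\sigma_i'(z_{i,c_i})$ of $x[n_i]$ are linearly independent.
\end{itemize}
Each condition is witnessed by the non-vanishing of certain minors, which are analytic in $\theta$ and in the inputs. In particular, if (M1) and (M2) hold, then they hold simultaneously at almost every input.

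\begin{lem}
Conditions (M0)--(M2) hold outside the zero set of an analytic function of $\theta$ that does not vanish identically on parameters with zero biases.
\end{lem}
\begin{proof}
It suffices to satisfy each condition separately, with zero biases. For (M0), this is possible because $c_i\le c_{i+1}$.

For (M1), note that $\nabla z_1=(w_1[p])_{p\in\Pi}$ is an arbitrary matrix with at least two columns. This settles $i=1$. For $i>1$, suppose that (M1) holds in layer $i-1$, and take $w_i$ supported at $0$. Then
\[
\nabla z_i=w_i[0]\operatorname{diag}(\sigma_{i-1}'(z_{i-1}))\,\nabla z_{i-1}.
\]
The channels of $z_{i-1}$ are non-constant, so the diagonal factor is invertible at almost every input. Since $c_{i-1}\ge2$, the last factor has rank at least two, and its block at position $0$ is non-zero. A generic $w_i[0]$ therefore gives (M1).

For (M2), choose the filters below layer $i$ and the input generically. Fix all entries except $y=x[n_i]$, and view $H=\tau^{\kappa_i}h_{i-1}$ as a function of $y$. Its Jacobian is a product of the matrices $W_l[\kappa_l]$, for $l<i$, and of invertible diagonal matrices. It has rank at least $c$, because $W_1[\kappa_1]$ has rank $c$ and the later matrices are injective. The vector $h_{i-1}$ is non-zero and independent of $y$. By choosing the rows of $W_i[0]$ and $W_i[\kappa_i]$, and setting the other coefficients to zero, we can thus arrange that $z_{i,a}=\mu_a+\langle v_a,H(y)\rangle$ with arbitrary $\mu_a$ and $v_a$.

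So it is enough to show that the span $V$ of $1$ and all the functions $\sigma_i'(\mu+\langle v,H\rangle)$ has dimension greater than $c_i$. If $V$ is finite-dimensional, it contains the derivatives of these functions in $v$ at $v=0$. Hence it contains all monomials in the components of $H$ of degree less than $\deg\sigma_i$, where the degree of a non-polynomial function is infinite. Some $c$ components of $H$ have independent differentials, and the monomials in them are linearly independent. Therefore $\sigma_i$ is a polynomial and $\dim V\ge\binom{c+r_i-1}{c}>c_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:multi}]
Assume (M0)--(M2). Fix $0<i<L$, and abbreviate $z=z_i$, $h=h_i$, $\sigma=\sigma_i$, $n=n_i$, $W=W_{i+1}$ and $D=D_0^n$. Subscripts $a,k$ now denote channels.

\emph{Step 1: cancellation.}
The components of $Dh$ are linearly independent. Indeed, differentiating a relation $\sum_a\lambda_aDh_a=0$ in $x[0]$ and using \eqref{eq:indep} gives
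\[
\sum_a\lambda_a\,\Delta_n\big(\sigma'(z_a)\big)\,\nabla_0z_a=0 .
\]
By (M2), each $\lambda_a\nabla_0z_a$ vanishes at almost every input, and then $\lambda_a=0$ by (M1).

Now suppose that $Uh=Vg+\const$, where $g$ is supported in $[0,n]$ and $U,V$ are matrix Laurent polynomials. Assume that $V$ has no negative exponents and that $V[0]$ is injective. By \eqref{eq:read}, $U[p]Dh=V[p]Dg$ for all $p$. A left inverse of $V[0]$ gives $Dg=M\,Dh$ for a constant matrix $M$, and linear independence gives $U=VM$. The last step in the proof of Lemma \ref{lem:cancel} then applies, so that
\begin{equation}\label{eq:matcancel}
U=VM,\qquad g=Mh+\const .
\end{equation}

\emph{Step 2: fibers.}
Let $\varphi_{\tilde\theta}=\varphi_\theta$. Call a matrix \emph{monomial} if it is a permutation matrix times an invertible diagonal one. Suppose that $\tilde z_{i+1}=Nz_{i+1}+\const$ with $N$ monomial, as is the case for $i+1=L$ with $N$ the identity. Then $Wh=V\tilde h+\const$ with $V=N^{-1}\tilde W_{i+1}$, and in particular $W[0]Dh=V[0]D\tilde h$. By (M0) and Step 1, the components of the left-hand side span a space of dimension $c_i$. So $V[0]$ is injective. By \eqref{eq:matcancel}, we get $\tilde h=Mh+\const$ and $W=VM$. The square matrix $M$ is invertible by (M0).

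Differentiating channel $k$ of $\tilde h$ gives
\[
\sigma'(\tilde z_k)\,\nabla\tilde z_k=\sum_aM_{ka}\,\sigma'(z_a)\,\nabla z_a .
\]
Fix an input satisfying (M1) and (M2), and let $x[n]$ vary. By \eqref{eq:indep}, the gradients stay constant. Reduce modulo $\R\nabla\tilde z_k$. By (M2), each $M_{ka}\nabla z_a$ lies in $\R\nabla\tilde z_k$. By (M1), at most one entry of row $k$ is non-zero. Hence $M$ is monomial.

For the corresponding pair of channels, $\sigma(\tilde z_k)=M_{ka}\sigma(z_a)+\const$. This function is not constant, so there is an input with $\sigma'(\tilde z_k)\ne0$. Near it, $\tilde z_k=\omega(z_a)$ with $\omega$ analytic. Taking mixed derivatives in $x[0]$ and $x[n]$, and using \eqref{eq:indep}, we obtain
\begin{equation}\label{eq:omega}
\omega''(z_a)\,\nabla_0z_a\otimes\nabla_nz_a=0 .
\end{equation}
Both gradients are non-zero almost everywhere, by (M1) and (M2). So $\omega$ is affine, and by analyticity $\tilde z_k$ is globally an invertible affine function of $z_a$. This yields a symmetry of $\sigma$ for each channel, and it continues the descent.

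At the bottom, $\tilde z_1=Nz_1+\const$ gives $\tilde W_1=NW_1$. After permuting the channels, we have obtained the first formula of \eqref{eq:equiv} in every layer, with all $t_i=0$. The second follows from \eqref{eq:net}.

\emph{Step 3: kernel.}
Let $\dot z_L=0$, and write $\dot h_a=\sigma'(z_a)\dot z_a$. Suppose that $\dot z_{i+1}=Nz_{i+1}+\const$ with $N$ diagonal, as is the case for $i+1=L$ with $N=0$. Then $(NW-\dot W)h=W\dot h+\const$. By \eqref{eq:matcancel}, we get $\dot h=Mh+\const$ and $\dot W=NW-WM$. Differentiating channel $k$ of $\dot h$ gives
\[
\sigma''(z_k)\,\dot z_k\,\nabla z_k+\sigma'(z_k)\,\nabla\dot z_k=\sum_aM_{ka}\,\sigma'(z_a)\,\nabla z_a .
\]
As before, let only $x[n]$ vary, and reduce modulo $\R\nabla z_k$. By (M2), we have $M_{ka}\nabla z_a\in\R\nabla z_k$ for $a\ne k$. By (M1), the matrix $M$ is diagonal.

Consequently, $\dot z_k=\omega(z_k)$ with $\omega=(M_{kk}\sigma+\const)/\sigma'$, wherever $\sigma'(z_k)\ne0$. The computation \eqref{eq:omega} shows that $\omega$ is affine. This gives \eqref{eq:infsym} in each channel and continues the descent. At the bottom we get $\dot W_1=NW_1$, and comparing constants completes \eqref{eq:infres}.

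Conversely, permutations and rescalings preserve the function, and infinitesimal rescalings lie in the kernel. By Appendix \ref{app:analytic}, each channel of layer $i$ contributes $\varepsilon_i$ to the dimension of the kernel. This gives the dimension formula.
\end{proof}

\section{TOY EXAMPLES}\label{app:examples}
The following examples show that the hypotheses of Theorem \ref{thm:fib} are needed. All have one channel, a one-dimensional grid, unit strides and zero biases.

\paragraph{An affine activation.}
For $L=2$ and $\sigma_1=\id$, we have $\varphi_\theta=W_2W_1\,x[0]$. Exchanging the filters $(1,1)$ and $(1,2)$ preserves the function, but is not an equivalence.

\paragraph{A filter with one non-zero entry.}
Let $\sigma$ be leaky ReLU with slope $\lambda\in(0,1)$, so that $\sigma(-\sigma(z))=-\lambda z$. For $L=3$ and $w_2=(-1,0)$, we get $\varphi_\theta=-\lambda W_3W_1\,x[0]$, and the outer filters can again be exchanged. So the statement under (P) does not extend to all tame activations.

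\paragraph{An activation with a flat piece.}
Let $\sigma(z)=\max(z,0)$ and $L=4$. For $\lambda>0$, take
\[
w_1=w_4=(1,1),\qquad w_2=(-2,1,-2),\qquad w_3=(1,-\lambda).
\]
The values $y_p=\tau^p\sigma(z_1)$ are arbitrary non-negative numbers. Each of $z_1,z_2,z_3$ takes both signs, so the parameter is non-degenerate. Now $z_2>0$ requires $y_1>2y_2$, while $\tau z_2>0$ requires $y_2>2y_1$. These cannot hold together, and therefore
\[
\sigma(z_3)=\sigma\big(\sigma(z_2)-\lambda\,\sigma(\tau z_2)\big)=\sigma(z_2).
\]
Thus $\varphi_\theta$ does not depend on $\lambda$, although different values of $\lambda$ give inequivalent parameters. For ReLU, the fiber through a non-degenerate parameter can be infinite modulo rescaling.

\end{document}
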